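# Overconfidence from Cautious Inference in the Weakly Measured, Near-Critical Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mismatched posterior is overconfident if its samples agree with one another at long distances but have no overlap with the true configuration. We prove that this phase occurs for the Ising model with noisy bond measurements in every dimension $d\ge2$, even when the true and assumed priors are both paramagnetic. For weak measurements with sub-Gaussian updates, including the frustrated Gaussian case, we determine its boundary to leading order. In this regime, an observer who knows the temperature becomes overconfident near criticality by *overestimating* the noise. For binary measurements of the critical planar model, which is dual to the critical deformed toric code, we find the boundary exactly. If the temperature is known and the true and assumed measurement strengths $\gamma,\gamma_Q$ lie in $(0,\sqrt2-1]$, inference is overconfident if and only if $\gamma_Q<\gamma$. The false order is a spontaneous magnetization that the true state lacks. Glassy order at high prior temperature is not addressed.

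*Introduction.—* Noisy local measurements turn a Gibbs ensemble into a disordered one, whose phases describe what an observer can learn [1]. For the Ising model and the deformed toric code, this learning problem has mostly been studied with correctly specified parameters [2–4]. Temperature mismatch in two dimensions was considered in Ref. [5].

Sun, Wan, Jian, and Yao [6] proposed that mismatch can produce an *overconfident* phase, in which the posterior orders without reconstructing the truth. Their replica theory and three-dimensional simulations find it when the observer underestimates the noise or the temperature. They identify it with a spin glass and therefore do not expect it in two dimensions. They also ask whether the separation of confidence from reconstruction is generic. To our knowledge, the phase has not been rigorously established on $\mathbb Z^d$ with paramagnetic priors.

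Here we prove that it exists for all $d\ge2$ and for a general class of weak channels, and we locate its boundary. The mechanism differs from that of Ref. [6] and has the opposite sign. Overestimating Gaussian noise amounts to raising the likelihood to a power $t<1$, a standard safeguard against misspecification [7]. Near criticality this safeguard creates long-range order that is absent both from the prior ($t=0$) and from the Bayes posterior ($t=1$).

Our proofs use the random-cluster measure averaged over measurement records. For random *ferromagnets* with independent couplings, one-bond comparisons go back to Ref. [8], averaged cluster measures were coarse-grained in Ref. [9], and the planar near-critical window was studied in Ref. [10]. Our couplings inherit the correlations of a critical or nearly critical configuration, and Gaussian noise also makes them frustrated. Complete proofs are in the Supplemental Material (SM).

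*Model and order parameters.—* We work on the torus $(\mathbb Z/N\mathbb Z)^d$. For a bond $b=ij$, write $s_b=s_is_j$. Let $\langle\cdot\rangle_K$ be the clean Ising expectation at coupling $K$, and let $\beta_c$ be the critical coupling. Let $e(\beta)$ be the infinite-volume value of $\langle s_b\rangle_\beta$, and put $e_c=e(\beta_c)$.

The true configuration $s^0$ is drawn at inverse temperature $\beta\le\beta_c$. Given $s^0$, the records $M_b$ are independent, with density $p_\pm$ when $s^0_b=\pm1$. The observer assumes an inverse temperature $\beta_Q$ and densities $\hat p_\pm$, and so uses

$$
Q(s|M)=\frac{e^{\sum_bJ_bs_b}}{Z(J)},\qquad J_b=\beta_Q+\ell_b,\qquad \ell_b=\frac12\ln\frac{\hat p_+(M_b)}{\hat p_-(M_b)} .\tag{1}
$$

We call $\ell_b$ the *update*. The proofs allow it to be any fixed function of $M_b$. With $\mathbb E$ the average over the true joint law, the correlations of Ref. [6] are

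$$
C_P(i,j)=\mathbb E\big[s_i^0s_j^0\langle s_is_j\rangle_Q\big],\qquad C_Q(i,j)=\mathbb E\big[\langle s_is_j\rangle_Q^2\big].\tag{2}
$$

For $X=P,Q$, we write $q_X=0$ if $N^{-2d}\sum_{i,j}C_X(i,j)\to0$, and $q_X>0$ if its lower limit is positive. Inference is *uninformative* if $q_P=q_Q=0$, and *overconfident* if $q_P=0$ and $q_Q>0$.

Let $m=N^{-d}\sum_is_i$. By the Cauchy–Schwarz inequality,

$$
N^{-2d}\sum_{i,j}C_Q(i,j)\ge\big(\mathbb E\langle m^2\rangle_Q\big)^2 .\tag{3}
$$

*Weak-measurement phase diagram.—* Call the update *$\epsilon$-weak* if, for both values of $s_b^0$,

$$
\big|\mathbb E[\ell_b\,|\,s_b^0]\big|\le\epsilon,\qquad \mathbb E\big[e^{\ell_b^2/\epsilon}\,\big|\,s_b^0\big]\le2 .\tag{4}
$$

Call the true channel *noisy* if

$$
\max\{\chi^2(p_+\|p_-),\ \chi^2(p_-\|p_+)\}\le4\tanh^2(\beta_c/2).\tag{5}
$$

An overbar denotes the average over one record whose input $s_b^0$ has mean $e(\beta)$. Define

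$$
\beta_{\rm eff}=\beta_Q+\overline{\ell}-e_c\,\overline{\ell^2}.\tag{6}
$$

**Theorem 1.** *Fix $d\ge2$ and $\eta\in(0,1)$. There is $\epsilon_0>0$ such that the following holds for every $\epsilon$-weak update with $\epsilon\le\epsilon_0$, every $\beta\in[0,\beta_c]$, and every $\beta_Q\in[0,\beta_c+3\epsilon]$.*

*(a) If $\beta_{\rm eff}\ge\beta_c+\eta\epsilon$, then $\liminf_N\mathbb E\langle m^2\rangle_Q>0$ and $q_Q>0$. If the true channel is also noisy, inference is overconfident.*

*(b) If $\beta_{\rm eff}\le\beta_c-\eta\epsilon$, then for large $N$ both $|C_P(i,j)|$ and $C_Q(i,j)$ are at most $\langle s_is_j\rangle_{\beta_c-\eta\epsilon/2}$. Inference is uninformative, with exponential decay.*

In the Gaussian model, $M_b=s_b^0+\Delta z_b$ with $z_b$ standard normal, and $\ell_b=M_b/\Delta_Q^2$. Put $\lambda_P=\Delta_Q^{-2}$ and $\lambda_Q=\Delta^2\Delta_Q^{-4}$. When these are small, Eq. (4) holds with $\epsilon=8(\lambda_P+\lambda_Q)$. The left side of Eq. (5) is $e^{4/\Delta^2}-1$, so the channel is noisy for large $\Delta$. In two dimensions, $\Delta\ge5$ suffices. The phase boundary is then

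$$
\beta_Q=\beta_c-\lambda_P\,e(\beta)+\lambda_Q\,e_c+o(\lambda_P+\lambda_Q).\tag{7}
$$

Since $e(\beta)\to e_c$ as $\beta\uparrow\beta_c$, we obtain the following.

**Corollary.** *Fix $d\ge2$, $t=\Delta^2/\Delta_Q^2>0$, and $y\ge0$, and take $\beta=\beta_Q=\beta_c-y/\Delta^2$. For all sufficiently large $\Delta$, Gaussian inference is overconfident if $y<t(1-t)e_c$ and uninformative if $y>t(1-t)e_c$.*

The factor $t(1-t)$ has a simple interpretation. The mean of the update favors order, because most true bonds are aligned, and this effect is linear in $t$. Its fluctuations oppose order, and this effect is quadratic in $t$. The two cancel at $t=1$, because the Bayes posterior averages to the prior. For $0<t<1$ the first dominates. The resulting instability is in the magnetization of a single replica, so a theory that keeps only overlap fields does not see it.

Taking $\ell_b=\sqrt v\,z_b$ gives a statement about the ordinary Gaussian random-bond model with mean $K$ and variance $v$. In the window $K-\beta_c=O(v)$, its ferromagnetic transition lies at $K=\beta_c+e_cv+o(v)$ for every $d\ge2$. This is the shift suggested by weak-disorder perturbation theory [11].

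*Exact results for binary measurements.—* Weak measurements of the deformed toric code are dual to the planar model with records $M_b=\pm1$ and

$$
p_\pm(M)=\tfrac12(1\pm\gamma M),\qquad \ell_b=\tilde\gamma_QM_b,\qquad \gamma_Q=\tanh\tilde\gamma_Q .
$$

Its bulk learning order parameters are those of Eq. (2) [3,6]. Write $G(i,j)=\mathbb E\langle s_is_j\rangle_Q$.

**Theorem 2.** *On any finite graph, let $0\le\gamma\le\tanh\beta$ and $0\le\gamma_Q\le\tanh\beta_Q$.*

*(a) We have $0\le C_P\le\langle s_is_j\rangle_\beta$ and $G^2\le C_Q\le G$.*

*(b) If $\beta_Q=\beta$, then $G\ge\langle s_is_j\rangle_\beta$ for $\gamma_Q\le\gamma$, and $G\le\langle s_is_j\rangle_\beta$ for $\gamma_Q\ge\gamma$.*

*(c) If $\gamma_Q\le\gamma\tanh\beta$, then $G\ge\langle s_is_j\rangle_K$ with $K=\beta_Q+\gamma_Q(\gamma\tanh\beta-\gamma_Q)$.*

For example, take $d=2$, $\beta=\beta_Q=0.435$, $\gamma=0.4$, and $\gamma_Q=0.08$. Then $K>0.4416>\beta_c=0.44068\ldots$, so this point is overconfident although both priors are paramagnetic. This disproves the expectation, stated in the supplement of Ref. [6], that the planar problem has no such phase at finite effective temperature.

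At criticality the boundary can be found exactly.

**Theorem 3.** *Let $d=2$, $\beta=\beta_Q=\beta_c$, and $0<\gamma,\gamma_Q\le\sqrt2-1$. Inference is overconfident if $\gamma_Q<\gamma$ and uninformative if $\gamma_Q\ge\gamma$.*

In this range the Bayes-optimal line is itself the phase boundary. An arbitrarily small overestimate of the noise produces false long-range order.

*Averaged cluster representation.—* We start from the signed Fortuin–Kasteleyn (FK) expansion [12]. Put $w_0(J)=e^{-|J|}$ and $w_\pm(J)=2\sinh|J|\,\mathbf 1\{\pm J>0\}$, so that

$$
e^{Js_b}=w_0(J)+w_+(J)\mathbf 1\{s_b=1\}+w_-(J)\mathbf 1\{s_b=-1\}.
$$

This gives each bond a state $\omega_b\in\{0,+,-\}$. After averaging over records, the law of $\omega$ is

$$
\nu(\omega)=W(\omega)\,\mathcal N(\omega),\qquad W(\omega)=\mathbb E\Big[Z(J)^{-1}\prod_bw_{\omega_b}(J_b)\Big].\tag{8}
$$

Here $\mathcal N(\omega)$ counts the spin configurations compatible with $\omega$. It vanishes if $\omega$ is *frustrated*, meaning that some cycle of nonzero bonds has an odd number of $-$ bonds. Otherwise it equals $2^{k(\omega)}$, where $k(\omega)$ is the number of clusters. Given $\omega$, a posterior sample is uniform among the compatible configurations.

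Let $\omega^{b,a}$ be $\omega$ with bond $b$ set to state $a$. Define an effective coupling by

$$
e^{2K_b(\omega)}=1+W(\omega^{b,+})/W(\omega^{b,0}).\tag{9}
$$

For the clean model, $K_b\equiv K$. In general, let $Z_b$ and $\mu_Q$ be the partition function and the posterior mean of $s_b$ with $\ell_b$ set to zero. Put $\tau=\tanh\ell_b$, so that $Z(J)=Z_b\cosh\ell_b\,(1+\mu_Q\tau)$. Since $w_0+w_\pm=e^{\pm J}$,

$$
W(\omega^{b,0})+W(\omega^{b,\pm})=e^{\pm\beta_Q}\,\mathbb E\Big[T\,\frac{1\pm\tau}{1+\mu_Q\tau}\Big],\qquad T=\frac1{Z_b}\prod_{f\ne b}w_{\omega_f}(J_f).\tag{10}
$$

Neither $T$ nor $\mu_Q$ depends on $M_b$.

From Eq. (10) we show that $K_b=\beta_{\rm eff}+o(\epsilon)$ uniformly in $\omega$, except near $-$ bonds. Each $-$ bond costs a factor $e^{-c/\epsilon}$. We then show that a clean ferromagnet at distance of order $\epsilon$ from criticality looks ordered on a scale polynomial in $1/\epsilon$. On that scale $-$ bonds are very rare, and a contour argument proves that they cannot destroy the order.

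*Concluding remarks.—* Confidence separates from reconstruction in every dimension $d\ge2$ and for a broad class of weak channels. Tempering the likelihood can cause this separation when the prior is close to criticality.

In the relative spins $s_i^0s_i$, our phase has overlap order without ferromagnetic order, as the definition in Ref. [6] requires. That order is of Mattis type, since it is a uniform magnetization in the original spins. Our results neither prove nor contradict the glassy phase seen numerically in Ref. [6] at small $\beta$. Whether the two regions are connected in three dimensions remains open. So does the analogue of Theorem 3 for Gaussian noise of fixed strength.

---

# Supplemental Material

## I. Conventions and standard results

Distances are in the maximum norm, and $\Lambda_r=[-r,r]^d\cap\mathbb Z^d$. Positive constants $c,C$ depend only on $d$ and $\eta$ unless stated otherwise. The free FK-Ising measure $\phi_{S,K}$ on a bond set $S$ has weights $(e^{2K}-1)^{|\omega|}2^{k(\omega)}$, where $|\omega|$ counts the $+$ bonds, also called open bonds. Its connection probabilities are the free Ising correlations.

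We use the Griffiths and FKG inequalities, and the comparison $|\langle s_is_j\rangle_{J'}|\le\langle s_is_j\rangle_J$ for $|J'|\le J$ [12,13]. We also use the following facts.

**(F1)** The spontaneous magnetization $m^*$ vanishes at $\beta_c$ [14]. Correlations decay exponentially below $\beta_c$, and $m^*(\beta_c+\delta)^2\ge c\delta$ for small $\delta$ [15].

**(F2)** For $\beta_c\le K\le2\beta_c$, some $v\in\partial\Lambda_r$ satisfies $\phi_{\Lambda_r,K}(0\leftrightarrow v)\ge cr^{1-d}$. This follows from the Simon–Lieb inequality [16].

**(F3)** In the free state on $\mathbb Z^2\times[-H,H]^{d-2}$, the correlation between $0$ and $(i,j,0,\dots,0)$ is nonincreasing in $|i|$ and in $|j|$ [17].

**(F4)** In $d=2$, at coupling at most $\beta_c-\delta$, the wired FK measure on $\Lambda_r$ connects $0$ to $\partial\Lambda_r$ with probability at most $Cre^{-c\delta r}$. This follows from the exact correlation length [18] and Ref. [16].

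**(F5)** Call sites of $\mathbb Z^d$ adjacent if their distance is one. Suppose $V$ and its complement are connected and one of them is finite. Then the set of sites of $V$ adjacent to the complement is connected [19].

**(F6)** Consider a law on $\{0,+\}$-configurations with positive weights $W(\omega)2^{k(\omega)}$. If $K_b(\omega)\ge K$ for all $b$ and $\omega$, it stochastically dominates the clean FK measure at $K$. If $K_b(\omega)\le K$ always, it is dominated by that measure. In the first case it is also *$K$-dominating*: given any configuration outside any bond set $S$, it dominates $\phi_{S,K}$. This is Holley's criterion [13], because the conditional odds that $b$ is open are $e^{2K_b}-1$ if its ends are already connected, and half of that otherwise.

By monotonicity in boundary conditions and in $\beta$, (F1) gives a function $\vartheta(r)\to0$ such that

$$
|\langle s_b\rangle^\xi_{\Lambda_r,\beta}-e(\beta)|\le\vartheta(r)\tag{S1}
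$$

for every bond $b\ni0$, all boundary spins $\xi$, and all $\beta\le\beta_c$. In particular, $e$ is continuous on $[0,\beta_c]$. Likewise, $N^{-2d}\sum_{i,j}\langle s_is_j\rangle_{\beta_c}\to0$.

Finally, let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ have couplings $J\ge J'\ge0$, and let $\sigma_1,\sigma_2,\sigma_3$ be products of spins. The Ginibre–Lebowitz inequality [20] reads

$$
\langle\sigma_1\sigma_2\rangle-\langle\sigma_1\rangle\langle\sigma_2\rangle'\ \ge\ \big|\langle\sigma_1\sigma_2\sigma_3\rangle\langle\sigma_3\rangle'-\langle\sigma_1\sigma_3\rangle\langle\sigma_2\sigma_3\rangle'\big| .\tag{S2}
$$

To check it, take independent samples $s,s'$ and condition on all products $s_is_i'$. Then $s$ is a ferromagnet, so $\sigma_1(\sigma_2-\sigma_2')(1\pm\sigma_3\sigma_3')$ has nonnegative mean.

## II. Absence of reconstruction

**Lemma 1.** *If $\beta\le\beta_c$ and the channel is noisy, then $|C_P(i,j)|^2\le\langle s_is_j\rangle_{\beta_c}$. Hence $q_P=0$.*

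*Proof.* Let $C_B=\mathbb E\big[\mathbb E[s_i^0s_j^0|M]^2\big]$. The Cauchy–Schwarz inequality gives $|C_P|^2\le C_B$ [6]. We bound $C_B$ by changing the channel one bond at a time, as in Ref. [21].

Condition on all records except $M_b$, and let $\pi$ be the conditional probability that $s_b^0=1$. Then $\mathbb E[s_i^0s_j^0|M]$ is an affine function of $\mathbb E[s_b^0|M]$, with coefficients independent of the channel at $b$. The variable $\mathbb E[s_b^0|M]$ has mean $2\pi-1$ and variance $4\pi^2(1-\pi)^2I(\pi)$, where

$$
I(\pi)=\int\frac{(p_+-p_-)^2}{\pi p_++(1-\pi)p_-}.
$$

By convexity and Eq. (5), $I(\pi)\le4\gamma_0^2$ with $\gamma_0=\tanh(\beta_c/2)$. The binary channel of strength $\gamma_0$ has $I(\pi)\ge4\gamma_0^2$. Substituting it on every bond therefore cannot decrease $C_B$.

The Bayes couplings are now $\beta\pm\beta_c/2$. If $\beta\ge\beta_c/2$, they are nonnegative, so $\mathbb E[s_i^0s_j^0|M]\in[0,1]$ and $C_B\le\langle s_is_j\rangle_\beta$. Otherwise their absolute values are at most $\beta_c$, and $C_B\le\langle s_is_j\rangle_{\beta_c}$. ∎

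## III. The effective coupling

**Lemma 2.** *Fix $\eta>0$. There are $r$ and $\epsilon_1>0$ such that the following holds for $\epsilon$-weak updates with $\epsilon\le\epsilon_1$, for $\beta\le\beta_c$, $|\beta_Q-\beta_c|\le3\epsilon$, and $N>4r$. For every $b$ and $\omega$,*

$$
W(\omega^{b,-})\le\zeta\,W(\omega^{b,0}),\qquad\zeta=e^{-c/\epsilon}.\tag{S3}
$$

*If $W(\omega^{b,0})>0$ and no other bond within distance $2r$ of $b$ is a $-$ bond, then*

$$
|K_b(\omega)-\beta_{\rm eff}|\le\eta\epsilon/8.\tag{S4}
$$

*Proof.* If $\mathbb ET=0$, all three weights vanish. Otherwise let $\mathbb E^*$ be the true law tilted by $T$. Under this law, $\ell_b$ keeps its original distribution given $s^0$ and the other records. Write $a_k(x)=\mathbb E[\ell_b^k\,|\,s_b^0=x]$. By Eq. (4), $|a_1|\le\epsilon$ and $a_2\le\epsilon$.

The weight $w_-(J_b)$ vanishes unless $\ell_b<-\beta_Q$, and is then at most $e^{|\ell_b|}$. Also $Z(J)\ge Z_be^{-|\ell_b|}$. Equation (4) therefore gives $W(\omega^{b,-})\le e^{-c/\epsilon}\,\mathbb ET$.

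Next,

$$
\frac{1\pm\tau}{1+\mu_Q\tau}=1+(\pm1-\mu_Q)\psi,\qquad \psi=\frac{\tau}{1+\mu_Q\tau}=\ell_b-\mu_Q\ell_b^2+O\big(|\ell_b|^3e^{2|\ell_b|}\big).
$$

The conditional mean of $\psi$ is $O(\epsilon)$. Equation (10) now gives Eq. (S3) and

$$
K_b=\beta_Q+\mathbb E^*\big[a_1(s_b^0)-\mu_Q\,a_2(s_b^0)\big]+O(\epsilon^{3/2}).\tag{S5}
$$

Let $U$ be the box of radius $r$ around an end of $b$. Condition on the true spins outside $U$ and on the records of bonds not meeting $U$. Put $Y=\sum|\ell_f|$, summed over the bonds meeting $U$, and let $T_0$ be $T$ with these updates set to zero. Only conditionings with $T_0>0$ contribute.

Under the hypothesis of Eq. (S4), only the weights $w_0$ and $w_+$ occur on these bonds. Both are bounded away from zero at $J=\beta_Q$, so

$$
|T/T_0-1|\le e^{CY}-1.
$$

For fixed $r$, the mean of the right side tends to zero as $\epsilon\to0$. The tilted and untilted conditional laws are thus at total variation distance $o(1)$, uniformly in everything else.

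Under the untilted law, the true spins in $U$ form an Ising model with fixed boundary spins. By Eq. (S1), $|\mathbb E^*s_b^0-e(\beta)|\le\vartheta(r)+o(1)$.

The quantity $\mu_Q$ is an average, over boundary spins, of expectations in $U$. The couplings there differ from $\beta_c$ by at most $Y+Cr^d\epsilon$ in total. Hence $|\mu_Q-e_c|\le\vartheta(r)+2Y+Cr^d\epsilon$, and $\mathbb E^*|\mu_Q-e_c|\le\vartheta(r)+o(1)$.

Inserting these bounds in Eq. (S5) gives $|K_b-\beta_{\rm eff}|\le C\epsilon[\vartheta(r)+o(1)]$. Choose $r$ large and then $\epsilon_1$ small. ∎

**Proof of Theorem 1(b).** Choose $a\ge\beta_Q$ so that $a+\overline\ell-e_c\overline{\ell^2}=\beta_c-\eta\epsilon$. Then $|a-\beta_c|\le3\epsilon$. Put $\hat\ell_b=\ell_b$ if $\ell_b\ge-\beta_c/4$, and $\hat\ell_b=|\ell_b|$ otherwise.

The couplings $\hat J_b=a+\hat\ell_b$ are positive and satisfy $\hat J_b\ge|J_b|$. The update $\hat\ell$ is $2\epsilon$-weak. It has the same square as $\ell$, and its mean differs by at most $e^{-c/\epsilon}$.

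The model $\hat J$ has no $-$ bonds, so Lemma 2 gives $K_b\le\beta_c-\eta\epsilon/2$ everywhere. By (F6),

$$
\mathbb E|\langle s_is_j\rangle_Q|\le\mathbb E\langle s_is_j\rangle_{\hat J}\le\langle s_is_j\rangle_{\beta_c-\eta\epsilon/2}.
$$

The left side bounds both $|C_P|$ and $C_Q$. ∎

## IV. Clean order on a polynomial scale

We need a quantitative form of Bodineau's slab theorem [22]. We derive one from Eq. (S2) by telescoping along lattice lines, an idea that Lebowitz and Pfister used for the surface tension [20]. Throughout this section $\delta>0$ is small.

### A. Order in a plate

**Lemma 3.** *Let $k\in\{2,d\}$, $\mathbb G=\mathbb Z^k\times[-H,H]^{d-k}$, $\mathbb G_R=[-R,R]^k\times[-H,H]^{d-k}$, and $A=(2H+1)^{d-k}$. Suppose that the plus state of $\mathbb G$ at $K\le2\beta_c$ has $\langle s_0s_{j\mathbf e_1}\rangle\ge\theta$ for all $j$. If $R\ge CAn/(\delta\theta^2)$, then the free state of $\mathbb G_R$ at $K+\delta$ has $\langle s_0s_{j\mathbf e_1}\rangle\ge\theta/2$ for $|j|\le n$.*

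*Proof.* Let $R'=\lfloor R/3\rfloor$. On $\mathbb G_{R'}$, the plus and free log-partition functions differ by at most $CAR^{k-1}$. The derivative of this difference in the coupling is at least

$$
\sum_b\big(\langle s_b\rangle^+-\langle s_b\rangle^{\rm free}\big),
$$

and every term is nonnegative. For some $K'\in[K,K+\delta]$, the sum is therefore at most $CAR^{k-1}/\delta$. Some bond parallel to $\mathbf e_1$ in $\mathbb Z^k\times\{0\}$ then contributes at most $CA/(\delta R)$.

Translate this bond onto any bond $b$ of the segment $[0,n\mathbf e_1]$. The translated box lies in $\mathbb G_R$. Griffiths' inequalities give, at $K'$,

$$
\langle s_b\rangle^+_{\mathbb G}-\langle s_b\rangle^{\rm free}_{\mathbb G_R}\le CA/(\delta R).
$$

Let $f(j)$ and $f'(j)$ be $\langle s_0s_{j\mathbf e_1}\rangle$ in these two states. Apply Eq. (S2) with $\sigma_1=1$, $\sigma_2=s_{j\mathbf e_1}s_{(j+1)\mathbf e_1}$, and $\sigma_3=s_0s_{j\mathbf e_1}$. This gives

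$$
\left|\frac{f'(j+1)}{f(j+1)}-\frac{f'(j)}{f(j)}\right|\le\frac{CA}{\delta R\theta^2}.
$$

The ratio equals one at $j=0$, so it stays above $1/2$ for $j\le n$. Increasing $K'$ to $K+\delta$ only increases $f'$. ∎

**Lemma 4.** *Let $d\ge3$. There are integers $H\le\kappa\le\delta^{-C}$ such that, for every $n\ge1$, the free FK measure at $\beta_c+4\delta$ on the plate*

$$
[-\kappa n,\kappa n]^2\times[-H,H]^{d-2}
$$

*connects $0$ to $j\mathbf e_1$ with probability at least $c\delta$ for all $|j|\le n$.*

*Proof.* By (F1), all plus-state two-point functions at $\beta_c+\delta$ are at least $\theta=c\delta$. Put $n_0=\lceil C\theta^{-8}\rceil$ and $H=\lceil Cn_0/(\delta\theta^2)\rceil$.

Let $F(x)$, $x\in\mathbb Z^2$, be the mid-plane correlation in the free state of the infinite slab of half-width $H$ at coupling $K$. Put $g_K(n)=F(n,0)$. Lemma 3 with $k=d$ gives $g_{\beta_c+2\delta}(n_0)\ge\theta/2$.

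Let $z=(2n,0)$. For a mid-plane bond $xy$, apply Eq. (S2) with $J'=J$, $\sigma_1=s_0s_z$, $\sigma_2=s_xs_y$, and $\sigma_3=s_0s_x$:

$$
\operatorname{Cov}(s_0s_z,s_xs_y)\ge F(x)F(y)\left|\frac{F(y-z)}{F(y)}-\frac{F(x-z)}{F(x)}\right|.
$$

Sum this along the row from $(0,j)$ to $(n,j)$, where $|j|\le n$. On the row, $F\ge g_K(n)^2$ by Griffiths' inequality and (F3). The ratio starts at a value at most $g_K(2n)/g_K(n)$ and ends at one. All other bond covariances are nonnegative. Summing over rows gives

$$
\partial_Kg_K(2n)\ge n\,g_K(n)^3\,[g_K(n)-g_K(2n)].\tag{S6}
$$

We use this only in integrated form, which follows from the finite-volume covariance bounds by bounded convergence.

Suppose $g_K(n)\ge\theta/4$, and integrate over an interval of length $n^{-1/2}$. Since $g$ is increasing in $K$ and at most one,

$$
g_{K+n^{-1/2}}(2n)\ge g_K(n)-64\,\theta^{-3}n^{-1/2}.
$$

Iterate this over $n=n_0,2n_0,4n_0,\dots$. The total increase of $K$ is at most $4n_0^{-1/2}\le\delta$. The total loss is at most $256\,\theta^{-3}n_0^{-1/2}\le\theta/4$. Thus $g_{\beta_c+3\delta}(n)\ge\theta/4$ for all $n$. The same bound holds in the plus state of the slab, and Lemma 3 with $k=2$ completes the proof. ∎

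### B. Regular blocks

Fix integers $L$ and $D\ge8$. For $u\in\mathbb Z^d$, write $\Lambda_r(u)=Lu+\Lambda_r$. A vertex is *long* if a path of $+$ bonds joins it to distance $L$. The block $u$ is *regular* if:

- $\Lambda_L(u)$ contains a long vertex;
- all long vertices of $\Lambda_{2L}(u)$ are joined by $+$ bonds inside $\Lambda_{DL}(u)$.

Along a connected set of regular blocks, all these long vertices lie in one $+$ cluster.

**Lemma 5.** *Let $d\ge2$. There is $D\le\delta^{-C}$ such that, for $L\ge\delta^{-C}$ and any $(\beta_c+4\delta)$-dominating law on $\Lambda_{DL}$, the block $0$ is irregular with probability at most $e^{-\sqrt L}$.*

*Proof for $d\ge3$.* We use Pisztora's layer-by-layer argument [23], with $D=12\kappa^2$.

*Existence.* For each $j\in\{2,\dots,d\}$, take at least $L/(3H)$ disjoint plates with $n=3L$ and long directions $1,j$. Center them at points of $\Lambda_L$ on a third coordinate axis.

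By Lemma 4 and FKG, each center is joined to its four translates by $\pm3L\mathbf e_1$ and $\pm3L\mathbf e_j$ with conditional probability at least $(c\delta)^4$. Except with probability $d\,e^{-c\delta^4L/H}$, this happens in some plate for every $j$. We obtain connected sets $X_j\subset\Lambda_{3\kappa L}$ whose coordinates $1$ and $j$ both cover $[-3L,3L]$. Each contains a long vertex of $\Lambda_L$.

*Uniqueness.* For a direction $i$ and an integer $h\in[-3L,2L]$, say that a path *traverses* $(i,h)$ if it lies in $\Lambda_{3\kappa L}\cap\{h\le x_i\le h+L\}$ and joins the two extreme levels.

Fix two starting points on level $h$. Reveal the bonds of $\Lambda_{DL}$ from that level upward, in layers of thickness $2H+1$. Suppose both points have reached the current top level, at vertices $x,y\in\Lambda_{3\kappa L}$. They can be joined in the next layer as follows.

1. Open the bonds above $x$ and $y$.
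2. Use (F2), in translated and reflected boxes of radius $H$, to reach two points on the middle level.
3. Join these points by $d-1$ axis-parallel steps of length at most $8\kappa L$, using plates contained in the layer.

By FKG, this has conditional probability at least $p=cH^{2-2d}\delta^{d-1}$. A union bound shows that, except with probability $(C\kappa L)^{2d}e^{-cpL/H}$, any two open paths traversing the same $(i,h)$ are joined in $\Lambda_{DL}$.

Every long vertex of $\Lambda_{2L}$ is joined to a path traversing some $(i,h)$. One of the $X_j$ traverses the same pair, and all $X_j$ traverse $(1,0)$. Thus the block is regular. The two error terms sum to at most $e^{-\sqrt L}$ once $L\ge\delta^{-C}$.

*Proof for $d=2$.* Take $D=8$. By domination, duality, and (F4), no dual-open path of diameter $L/10$ meets $\Lambda_{5L}$, except with probability $CL^3e^{-c\delta L}$.

On this event, every horizontal or vertical strip of $\Lambda_{4L}$ of width $\lfloor L/2\rfloor$ has an open lengthwise crossing. These crossings form a connected set that meets $\Lambda_L$. By planarity, every long vertex of $\Lambda_{2L}$ is joined to it. ∎

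## V. Long-range order with frustration

We now prove Theorem 1(a). Contours of FK blocks were also used for the random-field model in Ref. [24]. The point here is that a surrounding layer of regular blocks screens all distant frustration.

The hypotheses imply $|\beta_Q-\beta_c|\le3\epsilon$, so Lemma 2 applies. Put $\delta=\eta\epsilon/8$ and take $D$ from Lemma 5. Choose $L\le\epsilon^{-C}$ large enough for that lemma, with $L>2r$ and $\sqrt L\ge(5D)^d/\epsilon$.

### A. Contour estimate

Identify the torus with $[0,N)^d$. Let $n=\lceil N/L\rceil$ and $\mathsf B=\{0,\dots,n-1\}^d$. The *cell* of a block $u\in\mathsf B$ consists of the torus vertices $v\in Lu+[0,L)^d$ and their bonds $\{v,v+\mathbf e_i\}$. The *frame* $\mathsf F$ consists of the blocks within distance $3D$ of $\mathbb Z^d\setminus\mathsf B$.

A block is *bad* if it lies in $\mathsf F$, if its cell contains a $-$ bond, or if it is irregular. Link bad blocks at distance at most $10D+1$, and call the resulting classes *contours*.

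Let $\hat\Gamma$ be the $5D$-neighborhood of a contour $\Gamma$. These neighborhoods are connected, disjoint, and mutually nonadjacent. One contour, $\Gamma_0$, contains the frame. We include $\mathbb Z^d\setminus\mathsf B$ in $\hat\Gamma_0$.

**Lemma 6.** *For small $\epsilon$ there is $\rho=e^{-c/\epsilon}$ such that every set of blocks $\Gamma$ satisfies*

$$
\nu(\Gamma\text{ is a contour})\le(1+\rho)^{|\Gamma\cap\mathsf F|}\,\rho^{|\Gamma\setminus\mathsf F|}.\tag{S7}
$$

*Proof.* Let $\mathcal R$ be the set of bonds in cells within distance $2D$ of $\Gamma$. Fix a configuration $\omega$ with $\nu(\omega)>0$ in which $\Gamma$ is a contour, and condition on its values outside $\mathcal R$. Let $\Omega$ be the set of configurations with these outside values and no $-$ bond in $\mathcal R$.

*No configuration of $\Omega$ is frustrated.* Let $V$ be a component of the complement of $\hat\Gamma$. Its boundary blocks are at distance $5D+1$ from $\Gamma$, so they are regular in $\omega$. By (F5) they form a connected set. All long vertices in their cells therefore lie in one $+$ cluster of $\omega$.

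Take a cycle of nonzero bonds in $\omega'\in\Omega$. If it avoids the cells of $\hat\Gamma$, it is a cycle of $\omega$ and is not frustrated. Otherwise, consider its excursions into the cells of the components $V$. They use no bond of $\mathcal R$. They contain all the $-$ bonds of the cycle, because these lie more than $10D$ blocks from $\Gamma$.

An excursion containing a $-$ bond travels farther than $L$ along $+$ bonds from each of its ends. Both ends are therefore long, and they are joined by $+$ bonds in $\omega$. Since $\omega$ is not frustrated, the excursion has an even number of $-$ bonds. So does the cycle.

*Weight of the contour.* Let $\mathsf P$ be $\nu$ conditioned on $\Omega$. We have shown that its weights are $W(\omega')2^{k(\omega')}$. No $-$ bond lies within distance $2r$ of $\mathcal R$. By Lemma 2 the weights are positive, and by (F6) the law $\mathsf P$ is $(\beta_c+4\delta)$-dominating on $\mathcal R$.

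Among any $j$ blocks of $\Gamma\setminus\mathsf F$, at least $j/(5D)^d$ have disjoint boxes $\Lambda_{DL}(u)$. Applying Lemma 5 conditionally in each box gives

$$
\mathsf P(j\text{ given blocks are all irregular})\le e^{-j/\epsilon}.
$$

Now take any extension of the outside values in which $\Gamma$ is a contour. Its set $S$ of $-$ bonds in $\mathcal R$ lies in the cells of $\Gamma$. For fixed $S$, setting these bonds to $0$ is an injection into $\Omega$. It preserves regularity and irregularity, does not decrease $\mathcal N$, and multiplies $W$ by at least $\zeta^{-|S|}$.

Let $j(S)$ count the blocks of $\Gamma\setminus\mathsf F$ whose cells miss $S$. These blocks must be irregular. The conditional probability that $\Gamma$ is a contour is therefore at most

$$
\sum_S\zeta^{|S|}e^{-j(S)/\epsilon}.
$$

This sum factorizes over cells. A frame cell contributes at most $(1+\zeta)^{dL^d}$. Any other cell contributes at most $e^{-1/\epsilon}+(1+\zeta)^{dL^d}-1$. Since $L$ is polynomial in $1/\epsilon$, Eq. (S7) follows. ∎

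### B. Proof of Theorem 1(a)

At most $B^k$ linked sets of $k$ blocks contain a given block, where $B=(CD)^d$. For small $\epsilon$, $\rho$ is smaller than any fixed inverse power of $B$ and $L$.

Each linked piece of $\Gamma_0\setminus\mathsf F$ contains one of the at most $CDn^{d-1}$ blocks within distance $10D+1$ of the frame. Lemma 6 gives

$$
\mathbb E_\nu\,e^{|\Gamma_0\setminus\mathsf F|}\le(1+\rho)^{|\mathsf F|}\Big[1+\sum_{k\ge1}(eB\rho)^k\Big]^{CDn^{d-1}}.
$$

By Jensen's inequality, $\mathbb E_\nu|\Gamma_0\setminus\mathsf F|\le\rho^{1/2}n^{d-1}$.

Call a block *clean* if it lies in no $\hat\Gamma$. Choose blocks $u,u'$ independently and uniformly, and join them by changing one coordinate at a time. Each of the $d$ segments lies on a uniformly distributed axis-parallel line. The path meets $\hat\Gamma_0$ with probability at most

$$
CD/n+d(11D)^d\rho^{1/2}.
$$

The probability that $u$ or $u'$ lies in, or is enclosed by, another $\hat\Gamma$ is at most

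$$
2\sum_{k\ge1}(CDk)^d(B\rho)^k.
$$

If neither event occurs, reroute the path along the outer boundary of each $\hat\Gamma$ that it meets. These boundaries are clean, and they are connected by (F5). For large $N$, the two blocks thus belong to the same clean component with probability at least $1-\rho^{1/3}$.

The largest clean component $\mathcal S$ therefore satisfies $\mathbb E_\nu|\mathcal S|\ge(1-\rho^{1/3})n^d$. With probability at least $1/2$,

$$
n^d-|\mathcal S|\le2\rho^{1/3}n^d.\tag{S8}
$$

The long vertices in the boxes $\Lambda_L(u)$, $u\in\mathcal S$, belong to one $+$ cluster $\mathcal C^+$. It has at least $3^{-d}|\mathcal S|$ vertices. Let $\mathcal C\supset\mathcal C^+$ be the cluster formed using bonds of both signs.

If a vertex in a cell of $\mathcal S$ is not long, its $+$ cluster touches no $-$ bond. Hence $\mathcal C\setminus\mathcal C^+$ avoids the cells of $\mathcal S$. On the event (S8), every compatible spin configuration satisfies

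$$
\Big|\sum_{i\in\mathcal C}s_i\Big|\ge3^{-d}|\mathcal S|-L^d(n^d-|\mathcal S|)\ge\Big(\frac N{4L}\Big)^d.
$$

Given $\omega$, distinct clusters flip independently. Therefore

$$
\liminf_N\mathbb E\langle m^2\rangle_Q\ge\tfrac12(4L)^{-2d}>0.
$$

Equation (3) gives $q_Q>0$. For a noisy channel, Lemma 1 gives $q_P=0$. ∎

## VI. Binary measurements and the deformed toric code

### A. Comparison of records

**Lemma 7.** *Let $0\le\gamma'\le\gamma\le\tanh\beta$. Generate a record at strength $\gamma'$, and change each $-1$ to $+1$ independently with probability $p=\frac12(\gamma-\gamma')\tanh\beta$. The record at strength $\gamma$ stochastically dominates the result.*

*Proof.* Replace one channel by the other, bond by bond. For either channel, half the log-likelihood ratio is at least $-\operatorname{artanh}\gamma\ge-\beta$. Given all records except $M_b$, the true spins therefore form a ferromagnet with coupling $\beta$ on $b$. By Griffiths' inequality, the conditional mean $\mu_B$ of $s_b^0$ is at least $\tanh\beta$.

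The conditional probability of $M_b=1$ is $(1+\gamma\mu_B)/2$ for the first channel. For the modified channel it is at most $(1+\gamma'\mu_B)/2+p$, which is no larger. Each replacement can thus only lower the mean of an increasing function. ∎

**Proof of Theorem 2.** The Bayes and assumed posteriors are both ferromagnets, so their two-point functions lie in $[0,1]$. The Bayes two-point function averages to $\langle s_is_j\rangle_\beta$. This proves (a).

The function $\langle s_is_j\rangle_Q$ is increasing in $M$. By Lemma 7, $G$ is increasing in the true strength on $[0,\tanh\beta]$. At matching, $G=\langle s_is_j\rangle_\beta$. This proves (b).

For (c), condition on all records except $M_b$ in Eq. (10). Since $\tau=\gamma_QM_b$, the conditional mean of $(1\pm\tau)/(1+\mu_Q\tau)$ is

$$
\frac{1-\gamma\gamma_Q\mu_B\mu_Q}{1-\gamma_Q^2\mu_Q^2}\,(1\pm\gamma_Qu),\qquad u=\frac{\gamma\mu_B-\gamma_Q\mu_Q}{1-\gamma\gamma_Q\mu_B\mu_Q}.
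$$

We have $\mu_B\ge\tanh\beta$ and $0\le\mu_Q\le1$. Hence $u\ge u_0=\gamma\tanh\beta-\gamma_Q\ge0$. There are no $-$ bonds, so

$$
K_b\ge\beta_Q+\operatorname{artanh}(\gamma_Qu_0)\ge K.
$$

Now apply (F6). ∎

### B. Sprinkling the critical planar model

Let $\phi$ be the critical FK-Ising measure on $\mathbb Z^2$. We use three known results, collected in Sec. 2.1 of Ref. [26]. The last two are Corollary 6.7 and Theorem 7.5 of Ref. [25].

**(P1)** Imposing any boundary condition on $\Lambda_{2n}$ changes the probability of an event in $\Lambda_n$ by at most a constant factor.

**(P2)** There is $a>2$ such that six disjoint arms, of cyclic types primal, dual, dual, primal, dual, dual, cross an annulus of radii $r<R$ with probability at most $C(r/R)^a$.

**(P3)** For each $\theta>0$ there are $\alpha>0$ and $k_0$ such that the following holds for large $n$ with probability at least $1-\theta$. The rectangle $\mathcal Q=[-3n,3n]\times[-n,n]$ contains a chain of at most $k_0$ clusters from its left side to its right side. Each has diameter at least $\alpha n$, and consecutive clusters are at graph distance one.

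**Lemma 8.** *Fix $p>0$. Sample the critical FK-Ising model on the two-dimensional torus, and open every bond independently with probability $p$. In the resulting configuration,*

$$
\liminf_NN^{-4}\sum_{i,j}\Pr(i\leftrightarrow j)>0.
$$

*Proof.* First work under $\phi$, with clusters taken inside $\mathcal Q'=[-4n,4n]\times[-2n,2n]$. A *contact* of two distinct clusters is a face of $\mathcal Q'$ with a corner in each.

Fix $\alpha$ and $k$. Let $\mathcal E_n$ be the event that two clusters of diameter at least $\alpha n$ have a contact meeting $\mathcal Q$ but at most $k$ contacts in all. We show that $\phi(\mathcal E_n)\to0$. Constants may now depend on $\alpha$ and $k$.

On $\mathcal E_n$, let $z$ be such a contact. By the pigeonhole principle, there is a set $\mathcal Z\ni z$ of $j\le k$ contacts within distance $n/2$ of $z$, at distance at least $cn$ from all other contacts of the pair. Let $r_1\le\dots\le r_{j-1}$ be the edge lengths of a minimal spanning tree of $\mathcal Z$. Put $r_0=1$ and $r_j=n$.

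For $1\le l\le j$, delete the $j-l$ longest edges. This leaves $j-l+1$ groups, each of diameter at most $kr_{l-1}$, at mutual distances at least $r_l$. Around one point of each group, draw an annulus of radii $C_1r_{l-1}$ and $r_l/C_1$, where $C_1$ is a large constant. Omit these annuli if $r_l<C_1^3r_{l-1}$.

Both clusters cross every such annulus, and they have no contact in it. Choose one crossing from each cluster. In each of the two sectors between the crossings, each cluster is bordered by a dual crossing. These dual crossings are disjoint, since a common face would be a contact. Thus the event in (P2) occurs in every annulus.

The annuli are separated or nested with room to apply (P1). The probability for a prescribed $\mathcal Z$ is therefore at most

$$
C\prod_{l=1}^j\Big(\frac{r_{l-1}}{r_l}\Big)^{a(j-l+1)}=C\,n^{-a}\prod_{l=1}^{j-1}r_l^{-a}.
$$

Omitted annuli change only the constant. Sum over $z$, the tree shape, and its edge vectors. Since $\sum_{v\in\mathbb Z^2\setminus\{0\}}|v|^{-a}<\infty$, we obtain $\phi(\mathcal E_n)\le Cn^{2-a}\to0$.

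Now take a chain from (P3). Outside $\mathcal E_n$, consecutive clusters are either already joined in $\mathcal Q'$, or their extensions to $\mathcal Q'$ have more than $k$ contacts. At least $k/2$ of these faces are bond-disjoint. Each becomes fully open with probability at least $p^4$, independently.

After the extra bonds are added, a $6n\times4n$ rectangle therefore fails to be crossed lengthwise with probability at most

$$
\theta+\phi(\mathcal E_n)+k_0(1-p^4)^{k/2}.
$$

Choosing $\theta$, then $k$, then $n$ makes this arbitrarily small. By (P1), the same holds on the torus, conditionally on all bonds at distance $Cn$ from the rectangle.

For $u\in\mathbb Z^2$, declare $u$ occupied if every rectangle of this size with corners in $n\mathbb Z^2$ that lies in $nu+\Lambda_{10n}$ is crossed lengthwise, in both orientations. For suitable fixed $n$, the occupied sites dominate independent site percolation of density close to one [27]. Crossings belonging to neighboring occupied sites are connected. Hence one cluster contains a positive fraction of the torus with probability bounded away from zero. ∎

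### C. Proof of Theorem 3

Recall that $\tanh\beta_c=\sqrt2-1$. Theorem 2(a) gives $q_P=0$ throughout. If $\gamma_Q\ge\gamma$, parts (a) and (b) give $C_Q\le\langle s_is_j\rangle_{\beta_c}$, so $q_Q=0$.

Suppose $\gamma_Q<\gamma$. Start with a *matched* record, generated at strength $\gamma_Q$, and sample $\omega$ from the FK measure of its posterior. The probability of this record is proportional to $Z(J)$. The joint law of $(M,\omega)$ is therefore proportional to

$$
2^{k(\omega)}\prod_bw_{\omega_b}(\beta_c+\tilde\gamma_QM_b).
$$

Summing over $M$ shows that $\omega$ is exactly a critical FK-Ising configuration. Given $\omega$, the records are independent. On a closed bond, $M_b=-1$ with probability $(1+\gamma_Q)/2\ge1/2$.

By Lemma 7, the actual record dominates this record with each $-1$ changed to $+1$ with probability $p=\frac12(\gamma-\gamma_Q)\tanh\beta_c>0$.

Each change is equivalent to adding a parallel bond of coupling $2\tilde\gamma_Q$. In the enlarged graph, the original bonds dominate their previous law. Given all other bonds, each added bond is open with probability at least $\tanh2\tilde\gamma_Q$.

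It follows that $\nu$ dominates a critical FK-Ising configuration in which every closed bond is opened independently with probability $\frac12p\tanh2\tilde\gamma_Q>0$. Since $G(i,j)=\nu(i\leftrightarrow j)$, Lemma 8 gives $\liminf_N\mathbb E\langle m^2\rangle_Q>0$. Equation (3) then gives $q_Q>0$. ∎
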